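\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hypothesis}{Hypothesis}
\newcommand{\eps}{\varepsilon}
\newcommand{\Alg}{\mathcal A}
\newcommand{\sol}{\mathcal S}
\newcommand{\opt}{\mathcal O}
\newcommand{\cov}{\mathcal C}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\problem}[1]{\textsf{#1}}

\title{Sublinear-Time Coverage Maximization:\\ A Tight Conditional Lower Bound via Random CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bateni, Esfandiari and Mirrokni find a $(1-\frac1e-\eps)$-approximate solution to \problem{$k$-cover} on $n$ sets after reading about $n\eps^{-3}\log n$ entries of the adjacency lists. We determine how far this can be lowered. Assume that random constraint satisfaction problems with pairwise uniform predicates are hard to refute over every fixed alphabet. Then every polynomial-time algorithm must read $\Omega(n\eps^{-2}\log\frac nk)$ entries, for every small constant $\eps$ and every large enough constant $n/k$. The algorithm may adaptively probe the unsorted lists of both sets and elements, and it knows all degrees. The bound is tight up to an absolute constant. It is also purely computational: with unlimited time, $O(n\log\frac{en}k)$ entries suffice for ratio $0.85$.

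Furthermore, the lower bound extends to \problem{set cover with $\lambda$ outliers} for fixed $\lambda$. Under an analogous assumption on predicates of growing size, the bound for \problem{$k$-cover} becomes $\Omega(n\eps^{-2}\log n)$ and holds for polynomially small $\eps$. Reaching exactly $1-\frac1e$ in polynomial time then takes $n^{1+\Omega(1)}$ probes.
\end{abstract}

\section{Introduction}

Large instances of \problem{maximum $k$-cover} are commonly solved by running the greedy algorithm on a small sample. Bateni, Esfandiari and Mirrokni~\cite{BEM,BEMs} showed that, if the degrees of the sampled elements are capped, the sample needs only $\tilde O(n)$ edges, where $n$ is the number of sets. In~\cite{BEM} this sketch gives a four-round distributed algorithm and an $\tilde O(n)$-time algorithm in the RAM model. Both have ratio $1-\frac1e-\eps$, and any constant ratio above $1-\frac1e$ is NP-hard~\cite{Feige98}.

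The notation $\tilde O(n)$ hides a factor $\eps^{-3}$, and it is not clear why $\eps$ should appear at all. A sketch built for one fixed small $\eps$ already contains a solution of ratio well above $1-\frac1e$. Hence no information-theoretic argument can show that the sketch must grow as the ratio approaches $1-\frac1e$. In this paper, we show under a hypothesis on random constraint satisfaction problems (CSPs) that it must grow for efficient algorithms, and we find the rate. We first describe the problems, the model and the hypothesis.

\paragraph{Problem Formulation}
As in~\cite{BEM}, the input is a family of $n$ sets over $m$ elements, and every element lies in some set. For a subfamily $\sol$, let $\cov(\sol)$ be the size of its union. In \problem{$k$-cover} we maximize $\cov(\sol)$ subject to $|\sol|\le k$. In \problem{set cover with $\lambda$ outliers} we want few sets with $\cov(\sol)\ge(1-\lambda)m$.

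\paragraph{RAM Model}
Every set has a list of its elements, and every element has a list of the sets containing it. The lists are in arbitrary order. A \emph{probe} returns a chosen entry of a chosen list. Algorithms are randomized and adaptive, and must succeed with probability $2/3$. Our lower bounds give them all list lengths for free and allow any running time polynomial in $n+m$.

\paragraph{Random CSP Hypothesis}
A predicate is a set $P\subseteq\Z_q^D$. It is \emph{$t$-wise uniform} if it supports a distribution under which any $t$ coordinates are independent and uniform. A random instance of $\mathrm{CSP}(P)$ has $N$ variables and independent constraints. Each constraint picks a uniformly random sequence of $D$ distinct variables (its \emph{scope}) and a uniform shift $\sigma\in\Z_q^D$, and requires $x_{\mathrm{scope}}+\sigma\in P$.

A randomized algorithm \emph{$\delta$-refutes} a distribution of instances if it answers ``refuted''
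\begin{itemize}
\item with probability $1-o(1)$ on an instance from the distribution, and
\item with probability at most $1/2$ on every instance in which some assignment satisfies a $1-\delta$ fraction of the constraints.
\end{itemize}
Repetition replaces $1/2$ by any positive constant.

\begin{hypothesis}\label{hyp:csp}
For every $q\ge2$, every pairwise uniform $P\subseteq\Z_q^D$, every $\delta>0$ and every large enough constant $\Gamma$, no polynomial-time algorithm $\delta$-refutes random instances of $\mathrm{CSP}(P)$ with $\Gamma N$ constraints.
\end{hypothesis}

This is the pairwise uniform case of the hypothesis of Barak, Kindler and Steurer~\cite{BKS}, which generalizes Feige's random 3SAT hypothesis~\cite{Feige02}. They state it for Boolean predicates and also consider larger alphabets. We assume it for every fixed alphabet and against randomized algorithms. Kothari, Mori, O'Donnell and Witmer~\cite{KMOW} proved, for every alphabet, that sum-of-squares proofs need degree $\Omega(N)$ to refute these instances. Section~\ref{sec:tables} gives a purely Boolean assumption that can be used instead.

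\paragraph{Our Contributions}
Our main result is the following lower bound (Sections~\ref{sec:lower} and~\ref{sec:tables}).

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp:csp}. There are absolute constants $c,\eps_0>0$ such that the following holds for every fixed $\eps\in(0,\eps_0]$ and every fixed integer $L\ge L_0(\eps)$. No polynomial-time algorithm that makes at most
\[
c\,\frac{n\ln(n/k)}{\eps^2}
\]
probes finds a $(1-\frac1e-\eps)$-approximate solution on all \problem{$k$-cover} instances with $n=Lk$.
\end{theorem}

This is in particular a lower bound on running time in the RAM model. It also limits the distributed algorithm of~\cite{BEM}, whose sketch keeps arbitrary edges of each sampled element and can therefore be built by probes. No choice of sampling rates and degree caps, and no polynomial-time replacement for the greedy algorithm, brings that sketch below the bound.

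Secondly, the bound is tight (Section~\ref{sec:upper}). For all $n$, $k$ and $\eps$, the greedy algorithm succeeds on a sketch of the same kind with $O(n\eps^{-2}\log\frac{en}k)$ edges. Exhaustive search gets ratio $0.85$ from $O(n\log\frac{en}k)$ edges. Thus Theorem~\ref{thm:main} would be false if $\mathsf P=\mathsf{NP}$, and some hardness assumption is necessary. Table~\ref{tab:results} compares these results with prior work.

Thirdly, our reduction allows $1/\eps$ and $n/k$ to be small powers of $n$. Under a version of the hypothesis for growing predicates, it gives $\Omega(n\eps^{-2}\log n)$ probes (Theorem~\ref{thm:poly}). Finally, Hypothesis~\ref{hyp:csp} gives lower bounds with the same factor $\eps^{-2}$ for \problem{set cover with $\lambda$ outliers} with fixed $\lambda$, and for the number of sampled elements (Section~\ref{sec:variants}).

\begin{table}[t]
\caption{Results for \problem{$k$-cover} in the RAM model. The first row omits factors $\log\frac1\eps$ and $\log\log m$.}\label{tab:results}
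\begin{center}\small
\begin{tabular}{ccccc}
\hline
Credit & Ratio & Time & Probes & Conditions\\
\hline
\cite{BEM} & $1-\frac1e-\eps$ & near-linear in probes & $O(n\eps^{-3}\log n)$ & \\
Here & $1-\frac1e-\eps$ & linear in probes & $O(n\eps^{-2}\log\frac{en}k)$ & \\
Here & $0.85$ & exponential & $O(n\log\frac{en}k)$ & \\
\hline
Here & $1-\frac1e-\eps$ & any polynomial & $\Omega(n\eps^{-2}\log\frac nk)$ & Hyp.~\ref{hyp:csp}; $\eps$, $n/k$ fixed\\
Here & $1-\frac1e-\eps$ & any polynomial & $\Omega(n\eps^{-2}\log n)$ & Hyp.~\ref{hyp:grow}; $n^{-\alpha}\le\eps\le\eps_0$\\
\hline
\end{tabular}
\end{center}
\end{table}

\paragraph{Further Related Work}
The earlier lower bounds with a factor $\eps^{-2}$ that we know of are information-theoretic, and they concern more demanding tasks. Assadi~\cite{Assadi} proved that streaming algorithms need $\tilde\Omega(n/\eps^2)$ space for ratio $1-\eps$. Kehne~\cite{Kehne} showed that additive error $\eps m$ takes $\Theta(k\eps^{-2}\log n)$ sampled elements when $n=k^{1+\Omega(1)}$. Chierichetti et al.~\cite{CGK} bound sketches that preserve the values of all solutions. For fixed ratios, streaming lower bounds appear in~\cite{BEMs,IV}, and Indyk et al.~\cite{IMRVY} study \problem{set cover} without outliers in the probe model. Capped sampling also underlies the recent influence maximization algorithms of Seddighin~\cite{Sed} and Zhang~\cite{Zhang}; the latter has dependence $\eps^{-3}$.

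Our reduction uses several known ideas. The gadget in which exactly one of $q$ sets covers an element goes back to Feige~\cite{Feige98}. Average-case hardness was used to separate efficient from inefficient sample complexity by Daniely, Linial and Shalev-Shwartz~\cite{DLS} and by Berthet and Rigollet~\cite{BR}. Rejection sampling is a standard way to change distributions in such reductions~\cite{BBH}. Our padding elements resemble the elements shared by all sets in the example of~\cite{BEM} against uniform sampling.

\paragraph{More Notation}
A \emph{table instance} with parameters $(q,d,R)$ has $N$ variables over $\Z_q$ and $k\ge N$ constraints. A constraint consists of a scope of $d$ distinct variables and a \emph{table}, which is a sequence of $R$ tuples in $\Z_q^d$. It is satisfied if the values on its scope form one of these tuples. The instance has \emph{random tables} if all tuples are independent and uniform given the scopes. It is \emph{fully random} if the scopes are independent and uniform too. An \emph{occurrence} $(u,j)$ is the $j$th position in the scope of constraint $u$. All $o(1)$ terms refer to $k\to\infty$.

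\section{Lower Bound for RAM Model}\label{sec:lower}

In this section we turn a probe-efficient algorithm into a refutation algorithm. No hypothesis is used yet.

A natural attempt is to hide the useful sets among decoys that are smaller by a factor $1-\Theta(\eps)$. For so small a loss to matter, the optimum has to be a nearly perfect partition, while the algorithm does no better than with independent random sets. Feige's NP-hard instances have this property. However, their sets are highly structured, and an algorithm that knows the structure notices a deleted $\eps$ fraction after about $1/\eps$ samples rather than $1/\eps^2$. We therefore start from random tables, which produce sets with no structure at all.

Fix integer constants $a\ge3$ and $b\ge1$. For \problem{$k$-cover} we take $a=30$ and $b=1$; other values are needed only for outliers. Let $q$ and $L$ be integers, either fixed or efficiently computable from $k$, with
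\begin{equation}\label{eq:range}
q\ge q_0(a,b),\qquad L\ge q^{30},\qquad k\ge L^3 .
\end{equation}
Define
\begin{gather*}
\eps=\frac1q,\qquad \eta=a\eps,\qquad d=\Big\lfloor\frac{q^3\ln L}{12a^2}\Big\rfloor,\qquad R=\lceil L^{1/3}\rceil,\qquad \delta=L^{-1/6},\\
n=kL,\qquad W=\frac{kd}q,\qquad Q=\frac{nq^2\ln L}{2\cdot10^5a^4b^2}.
\end{gather*}
We choose $q_0\ge144a^2b$ large enough that
\begin{equation}\label{eq:facts}
\eta\le\tfrac14,\qquad d\ge\frac{q^3\ln L}{24a^2}\ge q^2,\qquad 300\,qd\le L^{1/6}.
\end{equation}
In particular $k\le\eps W$ and $\eps^2W\ge k/a^2$.

\begin{theorem}\label{thm:red}
Let $a=30$, $b=1$, and assume~\eqref{eq:range}. Suppose a polynomial-time algorithm makes at most $Q$ probes and finds a $(1-\frac1e-\eps)$-approximate solution to \problem{$k$-cover} on $n=kL$ sets. Then a polynomial-time algorithm $\delta$-refutes table instances with parameters $(q,d,R)$, $k$ constraints, arbitrary scopes and random tables.
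\end{theorem}

The reduction is Algorithm~\ref{alg:red}. It uses two product distributions on $\{0,1\}^d$: under $\mu_1$ a bit is one with probability $1/q$, and under $\mu_0$ with probability $(1-\eta)/q$. Let $K=\{z:\mu_1(z)\le R\mu_0(z)\}$, and let $\nu$ be the distribution defined by
\begin{equation}\label{eq:mix}
\mu_0(z)=\frac{\mu_1(z)\,\mathbf 1[z\in K]}R+\Big(1-\frac{\mu_1(K)}R\Big)\nu(z).
\end{equation}
Membership in $K$ and the value $\nu(z)$ depend only on the number of ones in $z$. So all sampling below takes polynomial time, up to an exponentially small error that we ignore.

\begin{algorithm}[t]
\textbf{Input:} A table instance with parameters $(q,d,R)$ and $k$ constraints.\\
\textbf{Output:} A coverage instance with $n=kL$ sets.

\smallskip
\textbf{Step 1 (core elements):} Split the occurrences of each variable into groups of $q$, leaving fewer than $q$ over. Each group is a \emph{core element}. Label the occurrences in each group by an independent uniform bijection to $\Z_q$, and label the leftover ones independently and uniformly. Write $\pi(u,j)$ for the label of $(u,j)$.

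\smallskip
\textbf{Step 2 (patterns):} The \emph{pattern} of a tuple $t$ of constraint $u$ is the vector $z$ with $z_j=\mathbf 1[t_j=\pi(u,j)]$. Put the $R$ patterns of $u$ in a queue, followed by independent samples from $\mu_1$.

\smallskip
\textbf{Step 3 (sets):} For each constraint $u$ create a \emph{block} of $L$ sets. For each set toss a coin with heads probability $1/R$. On heads, remove the next vector $z$ from the queue of $u$. On tails, or if $z\notin K$, draw $z$ from $\nu$ instead. The set contains the group of $(u,j)$, if there is one, exactly when $z_j=1$.

\smallskip
\textbf{Step 4 (padding):} Color the core elements with $k$ colors, so that elements sharing a constraint get different colors and each color is used at most $3d/q$ times. For each color add a \emph{padding element}. It belongs to exactly those sets that contain no core element of that color.

\smallskip
\textbf{Step 5:} Delete the elements that lie in no set. Order all lists independently and uniformly at random.
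\caption{Construction of the hard instance}\label{alg:red}
\end{algorithm}

The grouping and the coloring depend only on the scopes. The number of core elements created lies between $W-N\ge(1-\eps)W$ and $W$, so
\begin{equation}\label{eq:m}
m\le W+k\le(1+\eps)W .
\end{equation}
The coloring can be found greedily. An element shares a constraint with fewer than $qd<k/2$ others, and at most $k/2$ colors have already been used $2d/q$ or more times. So some other color is available, and no color is used more than $2d/q+1\le3d/q$ times.

The \emph{candidates} $C_v$ of a core element $v$ are the $qL$ sets in the blocks of its $q$ constraints. A set is a candidate of at most $d$ core elements, all of different colors. Hence every set has exactly $k$ elements, one of each color.

The proof of Theorem~\ref{thm:red} has three ingredients. We show that a nearly satisfiable input gives a nearly perfect cover. We then show that for random tables, $Q$ probes to the core lists do not find sets noticeably better than random ones. Lastly, we show that padding makes the other lists useless.

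\begin{lemma}\label{lem:yes}
Suppose an assignment satisfies a $1-\delta$ fraction of the constraints. With probability at least $0.99$, at most $k$ sets cover all padding elements and all but $\eps k$ of the core elements created in Step~1.
\end{lemma}

\begin{proof}
Let $x$ be the assignment. In each satisfied constraint fix a tuple that agrees with $x$. Say that a constraint \emph{fails} if it is unsatisfied, or the pattern of this tuple is not in $K$, or its block sees fewer than $R$ heads.

The occurrences of one constraint belong to distinct variables, so their labels are independent and uniform. The pattern of a fixed tuple therefore has distribution $\mu_1$. With $p=(1-\eta)/q$,
\[
\Ex_{z\sim\mu_1}\frac{\mu_1(z)}{\mu_0(z)}=\Big(1+\frac{(\eta/q)^2}{p(1-p)}\Big)^d\le\exp\Big(\frac{2\eta^2d}q\Big)\le L^{1/6}.
\]
By Markov's inequality, the pattern is outside $K$ with probability at most $L^{1/6}/R\le\delta$. The number of heads has mean $L/R\ge2R$. By Chebyshev's inequality it is below $R$ with probability at most $4R/L\le\delta$. Thus at most $3\delta k$ constraints fail in expectation. With probability $0.99$ at most $300\delta k$ fail, which is at most $\eps k/d$ by~\eqref{eq:facts}.

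For each constraint that does not fail, pick the set built from the pattern of its fixed tuple. A core element is a group of occurrences of some variable $i$, and exactly one of them, say $(u,j)$, has label $x_i$. The element is covered unless $u$ fails. So at most $\eps k$ core elements are missed. A padding element lies in all sets outside at most $3d$ blocks, and we picked sets from more than $3d$ blocks.
\end{proof}

For the next two lemmas, fix the scopes and let the tables be random. Given the labels, each queue is a sequence of independent samples from $\mu_1$. By~\eqref{eq:mix}, the vectors used in Step~3 are then independent samples from $\mu_0$. In other words, every core element lies in each of its candidates independently with probability $(1-\eta)/q$.

Call a core element \emph{typical} if its degree $s_v$ is within $\eps L$ of its mean $(1-\eta)L$. Typical elements survive Step~5. By Chebyshev's inequality, an element is atypical with probability at most $q^2/L\le\eps/2$. The degrees are independent. By Hoeffding's inequality, with probability $1-e^{-\eps^2W/2}=1-o(1)$,
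\begin{equation}\label{eq:typ}
\text{at least $(1-2\eps)W$ core elements are typical.}
\end{equation}
Given the degrees, the core lists are independent, and the list of $v$ is a uniformly random sequence of $s_v$ distinct members of $C_v$.

Call a subfamily $\sol$ \emph{lucky} if $|\sol|\le bk$ and it leaves fewer than
\[
\big(e^{-(1-\eta)|\sol|/k}-6\eps\big)W
\]
surviving core elements uncovered.

\begin{lemma}\label{lem:core}
Fix degrees satisfying~\eqref{eq:typ}. A deterministic procedure that makes at most $Q$ probes, all to core lists, outputs a lucky subfamily with probability at most $2e^{-k/a^2}$.
\end{lemma}

\begin{proof}
First fix $\sol$ with $|\sol|\le bk$, and put $y=(1-\eta)|\sol|/k\le b$. Let $t_v=|\sol\cap C_v|$. Call $v$ \emph{light} if it is typical and $t_v\le4bq$. Let $Z_\sol$ be the number of light elements not covered by $\sol$.

\emph{The expectation of $Z_\sol$.} Put $w_v=(1-\eta+3\eps)t_v/q$. A light element is uncovered with probability
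\[
\prod_{i=0}^{t_v-1}\Big(1-\frac{s_v}{qL-i}\Big)\ge\Big(1-\frac{1-\eta+2\eps}q\Big)^{t_v}\ge e^{-w_v}\ge e^{-y}(1+y-w_v).
\]
The three inequalities use $4b/L\le\eps/2$, the bound $-\ln(1-r)\le r+r^2$ for $0\le r\le\frac12$, and convexity. If $v$ is typical but not light, then $w_v\ge3b\ge1+y$, so the last expression is at most zero. We may therefore sum that expression over all typical elements. Since $\sum_vt_v\le d|\sol|$, we have $\sum_vw_v\le(y+3\eps|\sol|/k)W\le(1+4\eps)yW$. Hence
\begin{equation}\label{eq:mean}
\Ex Z_\sol\ge e^{-y}\big((1+y)(1-2\eps)-(1+4\eps)y\big)W\ge(e^{-y}-4\eps)W,
\end{equation}
where the last step uses $e^{-y}(2+6y)\le4$.

\emph{The effect of the probes.} Let $M_i(\sol)$ be the expectation of $Z_\sol$ given the first $i$ answers, and let $M_*(\sol)$ be its final value. We may assume that no probe is repeated. Given the answers so far, the lists remain independent. A probe to the list of $v$ returns a uniform member of $C_v$ not yet seen in that list. It affects only the conditional probability $U$ that $v$ is uncovered.

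If $v$ is not light or $U=0$, the martingale $M_i(\sol)$ does not move. Otherwise the answer lies in $\sol$ with probability $h\le t_v/(qL-L)\le8b/L$. In that case $U$ drops to $0$, and in the other case it rises to $U/(1-h)$. So the step has absolute value at most $1$ and conditional variance $U^2h/(1-h)\le16b/L$. The conditional variances sum to at most
\[
V=\frac{16bQ}L=\frac{kq^2\ln L}{12500\,a^4b}.
\]
For such a martingale, Freedman's inequality~\cite{Freedman} bounds the probability of a total decrease of $\tau$ or more by $\exp(-\tau^2/(2V+2\tau/3))$. Take $\tau=\eps W\ge kq\ln L/(24a^2)$. Both $\tau^2/(4V)$ and $\tau/2$ are at least $3bk\ln L$, so
\[
\Pr\big[M_*(\sol)<\Ex Z_\sol-\eps W\big]\le e^{-3bk\ln L}.
\]
There are at most $(eL)^{bk}\le e^{2bk\ln L}$ choices of $\sol$. Except with probability $e^{-k}$, all of them satisfy $M_*(\sol)\ge\Ex Z_\sol-\eps W$.

\emph{The unread entries.} Given all answers, the output $\sol$ is fixed, and $Z_\sol$ is a sum of at most $W$ independent indicators with total mean $M_*(\sol)$. By Hoeffding's inequality, $Z_\sol\ge M_*(\sol)-\eps W$ except with probability $e^{-2\eps^2W}\le e^{-k/a^2}$. Together with~\eqref{eq:mean}, this gives $Z_\sol\ge(e^{-y}-6\eps)W$.
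\end{proof}

The failure probability in Lemma~\ref{lem:core} is so small that $o(k)$ bits of arbitrary advice cannot help. We now show that the remaining lists supply no more than that.

\begin{lemma}\label{lem:all}
If the tables are random, any algorithm that knows all list lengths and makes at most $Q$ probes outputs a lucky subfamily with probability $o(1)$.
\end{lemma}

\begin{proof}
Fix core degrees satisfying~\eqref{eq:typ}. Call a pair of a set and a color \emph{sensitive} if the set is a candidate of a core element of that color. Each entry in the list of a set or of a padding element corresponds to one such pair, and we call the entry sensitive if the pair is.

For a pair that is not sensitive, the set always contains the padding element. So the nonsensitive entries of each list form a fixed collection. The list lengths are fixed as well: a set has $k$ entries, and a padding element has $n-\sum s_v$, the sum running over core elements of its color. Let $\omega$ consist of the algorithm's coins and the position of every nonsensitive entry. It follows that $\omega$ is independent of the core lists.

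At most a fraction $\phi=3d/k$ of each of these lists is sensitive. Indeed, a set has at most $d$ sensitive colors out of $k$. A color has at most $3dL=\phi n$ sensitive sets, and all other sets appear in the list of its padding element.

We bound the number of sensitive entries that the algorithm reads. Condition on everything except the orders of the set lists and padding lists. While less than half of a list has been read, a new probe to it is sensitive with probability at most $2\phi$. If at least half of a list is eventually read, it contains at most $2\phi$ sensitive entries per probe made to it. So the expected number of sensitive entries read is at most
\[
4\phi Q\le dq^2L\ln L\le L^2\le k^{2/3}.
\]
With probability $1-o(1)$ the number is at most $J=\lceil k^{3/4}\rceil$.

Now fix $\omega$. For every sequence $\beta$ of $J$ names of sets or elements, define a deterministic procedure that simulates the algorithm. It passes probes to core lists on to the instance. It answers nonsensitive probes from $\omega$, and each new sensitive probe with the next name in $\beta$. It stops if $\beta$ runs out or more than $Q$ probes are requested.

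There are at most $(n+m)^J=e^{o(k)}$ such procedures. By Lemma~\ref{lem:core}, with probability $1-o(1)$ none of them outputs a lucky subfamily. If the algorithm reads at most $J$ sensitive entries, its output equals the output of one of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Run the given algorithm on the instance built by Algorithm~\ref{alg:red}, and compute $\cov(\sol)$ exactly for its output $\sol$.

Suppose an assignment satisfies a $1-\delta$ fraction of the constraints. By Lemma~\ref{lem:yes}, with probability $0.99$ the optimum is at least $(1-\eps)W-\eps k\ge(1-2\eps)W$. So with probability at least $0.66$,
\[
\cov(\sol)\ge(1-\tfrac1e-\eps)(1-2\eps)W\ge(1-\tfrac1e-3\eps)W .
\]
Suppose instead that the tables are random. By Lemma~\ref{lem:all}, with probability $1-o(1)$ the output is not lucky. Then~\eqref{eq:m} and $\eta=30\eps$ give
\[
\cov(\sol)\le\Big(1+\eps-\frac{1+\eta}e+6\eps\Big)W\le(1-\tfrac1e-4\eps)W .
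\]
We answer ``refuted'' when $\cov(\sol)$ is below a threshold between these two values.
\end{proof}

\section{Random Tables}\label{sec:tables}

In this section we connect Theorem~\ref{thm:red} to Hypothesis~\ref{hyp:csp}. The hypothesis concerns a single predicate, whereas the constraints of a table instance have different tables. We handle this by taking the product of all pairwise uniform tables.

We use a theorem of Austrin and H{\aa}stad~\cite{AH}: for fixed $q$ and $t$ there is a constant $c_{q,t}$ such that $c_{q,t}\,d^t\log d$ uniformly random tuples in $\Z_q^d$ form a $t$-wise uniform predicate with probability tending to one as $d\to\infty$.

\begin{lemma}\label{lem:tables}
Assume Hypothesis~\ref{hyp:csp}. Fix $a$, $q$ and a large enough $L$, and define $d,R,\delta$ as in Section~\ref{sec:lower}. For some constant $\Gamma\ge1$, no polynomial-time algorithm $\delta$-refutes fully random table instances with parameters $(q,d,R)$ and $\Gamma N$ constraints.
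\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of tables whose tuples form a pairwise uniform predicate. As $L$ grows, $d=\Theta(\log L)$ and $R\ge L^{1/3}$. Each batch of $d^3$ random tuples is pairwise uniform with probability at least $1/2$, and adding tuples preserves this property. So a random table is outside $\mathcal T$ with probability at most $2^{-\lfloor R/d^3\rfloor}\le\delta/4$.

Let $P=\prod_{T\in\mathcal T}T$, where each table is viewed as a set of tuples. This is a fixed predicate of arity $d|\mathcal T|$. It is pairwise uniform, as witnessed by the product of the distributions for its factors.

Given an instance of $\mathrm{CSP}(P)$, replace each constraint independently as follows. Draw a uniform table $T$. Select the factor $T$ if $T\in\mathcal T$, and the first factor otherwise. Keep the $d$ variables of the selected factor, and let $\sigma$ be their shifts. Put the table $T-\sigma$ on these variables.

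If the input is random, the selected scope and $\sigma$ are uniform and independent given $T$. Hence the output is fully random. If an assignment satisfies an original constraint and $T\in\mathcal T$, it satisfies the new one. So an assignment satisfying a $1-\delta/2$ fraction of the input satisfies a $1-\delta$ fraction of the output with probability $1-o(1)$. A $\delta$-refutation algorithm for table instances, repeated twice, would thus $(\delta/2)$-refute $\mathrm{CSP}(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $q=\lfloor1/\eps\rfloor$. Replacing $\eps$ by $1/q$ weakens the approximation guarantee and changes $\eps^{-2}$ by a factor of at most $4$. For small enough absolute constants $c$ and $\eps_0$, the algorithm therefore meets the conditions of Theorem~\ref{thm:red} whenever $L\ge q^{30}$ and $k=\Gamma N\ge L^3$. The resulting refutation algorithm contradicts Lemma~\ref{lem:tables}.
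\end{proof}

\paragraph{A Boolean Alternative}
Theorem~\ref{thm:main} also follows from this assumption: for every $s$ there is a $t$ such that, for all $t$-wise uniform Boolean $P$ and all $\delta>0$, random instances of $\mathrm{CSP}(P)$ with $N^s$ constraints cannot be $\delta$-refuted in polynomial time. The lower bounds of~\cite{KMOW} support it as well.

To see the implication, round $1/\eps$ down to $q=2^s$ and encode each symbol by $s$ bits. In the proof of Lemma~\ref{lem:tables}, use bitwise shifts, and let $\mathcal T$ consist of the tables that are $t$-wise uniform on $sd$ bits. Batches of $(sd)^{t+1}$ tuples show that a random table is again outside $\mathcal T$ with probability at most $\delta/4$. Treat ordered $s$-tuples of Boolean variables as the variables of the table instance. There are at most $k=N^s$ of them, and Theorem~\ref{thm:red} allows arbitrary scopes.

\paragraph{Growing Parameters}
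The product predicate is too large once $L$ grows with $n$. To reach that range we assume the hardness of random tables directly. The following hypothesis is our own extrapolation, and we do not know how to derive it from Hypothesis~\ref{hyp:csp}. It is used only in Theorem~\ref{thm:poly}.

\begin{hypothesis}\label{hyp:grow}
There is a constant $C\ge3$ such that the following holds whenever $q,d\ge3$ and $R$ are efficiently computable functions of $N$ with $R\ge(qd)^C$ and $N\ge R^C$. No polynomial-time algorithm $R^{-1/2}$-refutes fully random table instances with parameters $(q,d,R)$ and $N$ constraints.
\end{hypothesis}

\begin{theorem}\label{thm:poly}
Assume Hypothesis~\ref{hyp:grow}. There are $c,\alpha,\eps_0>0$ such that, for every efficiently computable $\eps=\eps(n)\in[n^{-\alpha},\eps_0]$, no polynomial-time algorithm with at most $cn\eps^{-2}\ln n$ probes achieves ratio $1-\frac1e-\eps$ on all \problem{$k$-cover} instances. In particular, no polynomial-time algorithm achieves ratio $1-\frac1e$ with $O(n^{1+2\alpha})$ probes.
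\end{theorem}

\begin{proof}
Take $k=N$, $L=\lfloor k^{1/C}\rfloor$, $n=kL$, $q=\lfloor1/\eps\rfloor$ and $\alpha=1/(30C(C+2))$. For large $N$ we have $L\ge n^{1/(C+2)}$, so $q\le L^{1/(30C)}$ and~\eqref{eq:range} holds. Moreover,
\[
(qd)^C\le L^{2/15}\ln^CL\le R,\qquad R^C\le N,\qquad \delta\ge R^{-1/2}.
\]
Since $Q=\Omega(n\eps^{-2}\log n)$, Theorem~\ref{thm:red} would turn such an algorithm into a refutation algorithm that the hypothesis excludes.
\end{proof}

\section{Variants}\label{sec:variants}

In this section we apply the construction to two related tasks. The first is \problem{set cover with $\lambda$ outliers}, for which~\cite{BEM} obtains the factor $(1+\eps)\ln\frac1\lambda$. We prove hardness even for the following easier version. The algorithm is given a number $k'$ and is promised that some $k'$ sets cover everything. It must cover $(1-\lambda)m$ elements with at most $(1+\eps)k'\ln\frac1\lambda$ sets.

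\begin{theorem}\label{thm:outliers}
Assume Hypothesis~\ref{hyp:csp} and fix $\lambda\in(0,1/e]$. There are $c_\lambda,\eps_\lambda>0$ such that the following holds for every fixed $\eps\in(0,\eps_\lambda]$ and every large enough fixed $L$. No polynomial-time algorithm with at most $c_\lambda n\eps^{-2}\ln L$ probes solves this problem on all instances with $L/2\le n/k'\le L$.
\end{theorem}

\begin{proof}
As before we may assume $\eps=1/q$. Let $\Lambda=\ln\frac1\lambda$, $a=3+\lceil8/(\lambda\Lambda)\rceil$ and $b=\lceil2\Lambda\rceil$. Choose $c_\lambda$ so that the algorithm makes at most $Q$ probes. Run it on the output of Algorithm~\ref{alg:red} with $k'=\lfloor(1+\eps)k\rfloor$, stopping it if it exceeds its time or probe bound. Answer ``refuted'' unless it returns at most $(1+3\eps)\Lambda k$ sets that cover $(1-\lambda)m$ elements.

If the conclusion of Lemma~\ref{lem:yes} holds, adding one set for each uncovered element gives a full cover of size at most $k'$. The promise is then met. Since $(1+\eps)^2\le1+3\eps$, a nearly satisfiable input is refuted with probability at most $0.34$.

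If the tables are random, the output is not lucky with probability $1-o(1)$. A subfamily of size at most $(1+3\eps)\Lambda k\le bk$ that is not lucky misses at least
\[
\big(e^{-(1-\eta)(1+3\eps)\Lambda}-6\eps\big)W\ge\big(\lambda+\lambda\Lambda(\eta-3\eps)-6\eps\big)W\ge(\lambda+2\eps)W>\lambda m
\]
elements. So we have a $\delta$-refutation algorithm, contradicting Lemma~\ref{lem:tables}.
\end{proof}

In the second task the algorithm sees only independent uniform elements, each with its complete list.

\begin{theorem}\label{thm:samples}
Assume Hypothesis~\ref{hyp:csp}, and let $\eps$ and $L$ be as in Theorem~\ref{thm:main}. For an absolute constant $c>0$, no polynomial-time algorithm that sees $ck\eps^{-2}\ln L$ sampled elements achieves ratio $1-\frac1e-\eps$ on all \problem{$k$-cover} instances with $n=Lk$ and optimum at least $m/2$.
\end{theorem}

\begin{proof}
Omit Step~4. For a nearly satisfiable input, the optimum is still at least $(1-2\eps)W\ge m/2$ with probability $0.99$. For random tables, fix degrees satisfying~\eqref{eq:typ}. They sum to at most $WL+2\eps W\cdot qL=3WL$, so the average degree is at most $4L$. Each degree is at most $qL$. Hence, with probability $1-o(1)$, reading $Q/(5L)$ sampled lists takes at most $Q$ probes. Fix the coins and the identities of the sampled elements, and apply Lemma~\ref{lem:core} in place of Lemma~\ref{lem:all}. The proofs of Theorems~\ref{thm:red} and~\ref{thm:main} are otherwise unchanged.
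\end{proof}

\section{Matching Algorithms for RAM Model}\label{sec:upper}

In this section we show that Theorem~\ref{thm:main} is tight and that it needs the restriction to polynomial time. Algorithm~\ref{alg:sketch} is the sketch of~\cite{BEM,BEMs}, with a smaller cap and budget and with sampling done with replacement. Stopping at a cost budget also appears in~\cite{BBCL,Zhang}. Up to logarithmic factors, the second part of the theorem already follows from~\cite{BEMs}.

\begin{algorithm}[h]
\textbf{Input:} A \problem{$k$-cover} instance, an accuracy $\theta\in(0,\frac12]$ and a budget $B$.\\
\textbf{Output:} A sketch with between $B$ and $B+n$ edges.

\smallskip
Let $\Delta=\min\{n,\lceil n/(\theta k)\rceil\}$. While the sketch has fewer than $B$ edges, draw a uniform element $v$ and add a new copy of it, keeping the first $\min\{\deg v,\Delta\}$ entries of its list.
\caption{Construction of the sketch}\label{alg:sketch}
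\end{algorithm}

\begin{theorem}\label{thm:upper}
For all $1\le k\le n$ and $\eps\in(0,1)$, each of the following can be found with probability at least $1-\frac1n$:
\begin{enumerate}
\item a $(1-\frac1e-\eps)$-approximate solution to \problem{$k$-cover}, in time $O(n\eps^{-2}\log\frac{en}k)$;
\item a $0.85$-approximate solution, with $O(n\log\frac{en}k)$ probes and exponential time.
\end{enumerate}
\end{theorem}

Let $\opt$ be an optimal solution of size $k$. Let $X(\sol)$ count the draws that $\sol$ covers in the input, and let $F(\sol)\le X(\sol)$ count those it covers in the sketch. A factor $1/\eps$ is saved because the greedy algorithm earns a surplus proportional to $B$, which pays for the sampling error.

\begin{lemma}\label{lem:greedy}
The greedy solution $\sol_g$ on the sketch satisfies
\[
F(\sol_g)\ge\Big(1-\frac1e-\theta\Big)X(\opt)+\frac{\theta kB}{22n}.
\]
\end{lemma}

\begin{proof}
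Write $X=X(\opt)$. Let $F_i$ be the coverage after $i$ steps, and let $g_i=F_{i+1}-F_i$. After $i$ steps the uncovered copies have at most $ng_i$ edges in total.

At most $kg_i$ uncovered copies are covered by $\opt$ in the sketch. A copy whose list was truncated has $\Delta\ge n/(\theta k)$ edges, so at most $\theta kg_i$ such copies are uncovered. Thus $X-F_i\le(1+\theta)kg_i$. With $\kappa=1-\frac1{(1+\theta)k}$, induction gives
\begin{equation}\label{eq:greedy}
F_k\ge(1-\kappa^{k-i})X+\kappa^{k-i}F_i\qquad(0\le i\le k).
\end{equation}

The covered copies have at most $\Delta F_i$ edges, so also $B-\Delta F_i\le ng_i$. Let $r=\lceil n/\Delta\rceil$. Then $\theta k/2\le r\le k$ and $1\le r\le2n/\Delta$, and
\[
F_r\ge\Big(1-\frac1e\Big)\frac B\Delta\ge\frac{rB}{4n}.
\]
We have $\kappa^{k-r}\ge1/e$ and $\kappa^{k-r}-\kappa^k\le r/k$. So the cases $i=0$ and $i=r$ of~\eqref{eq:greedy} give
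\[
F_k\ge(1-\kappa^k)X\qquad\text{and}\qquad F_k\ge\Big(1-\kappa^k-\frac rk\Big)X+\frac{rB}{4en}.
\]
Average them with weight $\theta k/(2r)\le1$ on the second, and use $\kappa^k\le e^{-1/(1+\theta)}\le(1+\theta)/e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $T\le\lceil B\rceil$ be the number of draws, and put $p(\sol)=\cov(\sol)/m$ and $H=2k\ln\frac{en}k$. Let $X_t(\sol)$ count the covered draws among the first $t$. For $\xi=\pm\theta$, the process $\exp(\xi X_t(\sol)-(e^\xi-1)p(\sol)t)$ is a supermartingale. By optional stopping and Markov's inequality, it exceeds $e^H$ at time $T$ with probability at most $e^{-H}$. There are at most $e^{H/2}$ feasible solutions, and $e^{H/2}\ge en$. So with probability at least $1-\frac1n$, for all feasible $\sol$,
\begin{equation}\label{eq:conc}
X(\sol)\le(1+\theta)p(\sol)T+\frac H\theta,\qquad X(\opt)\ge(1-\theta)p(\opt)T-\frac H\theta .
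\end{equation}

For the first part take $\theta=\eps/3$ and $B=44nH/(\theta^2k)$. The surplus in Lemma~\ref{lem:greedy} is then $2H/\theta$, which absorbs both error terms in~\eqref{eq:conc}. We get $(1+\theta)p(\sol_g)\ge(1-\frac1e-\theta)(1-\theta)p(\opt)$, so the ratio is at least $1-\frac1e-3\theta$. With the sets kept in buckets by marginal gain, the greedy algorithm runs in time $O(B+n)$.

For the second part take $\theta=1/100$ and $B=22nH/(\theta^3k)$, and let $\sol^*$ be a feasible solution maximizing $F$. Lemma~\ref{lem:greedy} gives $H/\theta\le\theta F(\sol^*)$. We claim that $F(\sol^*)\ge0.9X(\opt)$. This is clear if $\Delta=n$. Otherwise $k>100$. Replace $j=\lceil k/20\rceil$ random members of $\opt$ by $j$ independent uniform sets. An untruncated copy covered by $\opt$ stays covered with probability at least $1-j/k\ge0.9$. A truncated copy is covered with probability at least $1-e^{-j\Delta/n}\ge1-e^{-5}$. This proves the claim. Now~\eqref{eq:conc} gives
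\[
\frac{p(\sol^*)}{p(\opt)}\ge\frac{(1-\theta)^2}{(1+\theta)(1/0.9+\theta)}>0.85 .\qedhere
\]
\end{proof}

\section{Conclusions}

Under Hypothesis~\ref{hyp:csp}, and for small fixed $\eps$ and large fixed $n/k$, ratio $1-\frac1e-\eps$ for \problem{$k$-cover} costs $\Theta(n\eps^{-2}\log\frac nk)$ time in the RAM model. So the sketch of Bateni, Esfandiari and Mirrokni can lose one factor $1/\eps$, and the other two are the price of computing in polynomial time.

The lower bound uses the arbitrary order of the lists. It does not cover sorted lists, membership queries, or distributed protocols in which a machine inspects a whole list before deciding what to send. It would be interesting to settle these models, to prove a similar bound for \problem{$k$-dominating set}, and to derive Theorem~\ref{thm:poly} from a standard assumption.

\end{document}
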